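# Robust Conformal CBF Controllers at High Gain: Sharp Distribution Shift Rates for One Smooth Constraint with Correct Control Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust control barrier function (CBF) filter can take its robustness margin from a conformal bound on the model error. Changing the margin changes the trajectories on which the bound was calibrated, and existing methods pay for this with a distribution shift budget. The available budget grows exponentially with the barrier gain $\gamma$. We show that the shift itself tends to zero. We assume one smooth constraint, Lipschitz dynamics, initial states away from the boundary, and that the corrections of the filter push the true system inward. A change of margin then moves the state by $O(\gamma^{-1})$, and it moves the nonconformity score, tapered slightly past the horizon, by $O(\gamma^{-1/2})$. Given the regularity constants, a single calibration episode therefore yields a valid margin without a small-gain condition. After $j$ episodes, the excess margin beyond sampling error is $O(\gamma^{-(1-2^{-j})})$, and it is $O(\gamma^{-j})$ if the model error does not depend on the input. For each fixed $j$, both exponents are optimal among procedures that use one constant margin per episode and are valid with high confidence in every episode. The constants are in general exponential in the horizon.

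## I. Introduction

A CBF filter changes a nominal input as little as possible while keeping a barrier function $h$ from decaying faster than a prescribed rate $\gamma$ [2]. We call $\gamma$ the *gain*. To tolerate model error, the constraint is tightened by a robustness margin $r$ [3], which can be calibrated from rollouts by conformal prediction (CP) [4], [5].

Mirzaeedodangeh, Shekhtman, Matni, and Lindemann [1] observed that this calibration is circular, because the rollouts depend on the margin. They restore validity by adding a budget $\kappa|r-r'|$ whenever the margin moves from $r$ to $r'$. Their explicit update needs $\kappa<1$, and their convergence guarantee needs $\kappa<1/3$. The constant $\kappa$ comes from Grönwall's inequality. An active filter has a Lipschitz constant of order $\gamma$, so $\kappa$ is exponential in $\gamma T$, where $T$ is the horizon. The maze experiment of [1] has $\gamma T=120$, and yet its margin settles in about two episodes.

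This raises a question: *does a higher gain make the policy-induced distribution shift larger or smaller?* The answer depends on a sign that Lipschitz constants do not record, namely whether a correction computed from the model pushes the true system in the intended direction. We assume that it does. We also assume one smooth constraint, Lipschitz dynamics, and initial states away from the boundary. Our contributions are:

- We bound the sensitivity of the closed loop uniformly in the gain. Changing the margin by $\Delta$ moves the state by $O(\Delta/\gamma)$ and a tapered score by $O(\sqrt{\Delta/\gamma})$. The model error may be large and nonlinear in the input.
- We give an update rule that, from known regularity constants, is valid after one episode. Its excess margin after $j$ episodes, beyond sampling error, is $O(\gamma^{-(1-2^{-j})})$. For input-independent model errors it is $O(\gamma^{-j})$.
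- We prove matching lower bounds. They apply to every procedure that deploys one constant margin per episode and is valid with confidence $1-\delta$ in each episode, where $j\delta<1$. The procedure may observe any number of complete rollouts.
- We show by examples that the shift need not vanish without the direction condition, the initial clearance, the taper, or the restriction to one constraint.

### A. Related work

*Conformal prediction under policy-induced shift.* The closest work is [1], whose setting and episodic scheme we adopt. That scheme builds on [6] and on adversarially robust CP [7], and it is extended to multi-agent systems in [8]. Performative risk control [9] lowers a threshold monotonically behind a similar Lipschitz guard. Our update follows these ideas; the new elements are the budget and its optimality. Other approaches use likelihood ratios between stochastic policies [10], or sequential tests with a bound on the growth of one-step risk [11]. To our knowledge, no earlier budget for CBF filters decreases with the gain.

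*High-gain safety filters.* The trade between disturbance size and a displacement of the safe set is familiar from input-to-state safety [12]. For an exact model, Delimpaltadakis, Cortés, and Heemels [13] prove that CBF trajectories converge uniformly to those of a projected dynamical system as $\gamma\to\infty$. Their convergence theorems give no rate. Convergence of states is also insufficient here, since the score depends on the inputs, which need not converge uniformly. As a by-product we obtain the rate $O(1/\gamma)$, also under model error.

*Techniques.* Our state estimate is a finite-gain counterpart of the Lipschitz continuity of oblique reflection maps [14]. Our score estimate combines an integral bound with a one-sided Lipschitz bound, an idea borrowed from the analysis of scalar conservation laws [15].

## II. Problem formulation

Consider the system
$$\dot x=f(x,u)=\hat f(x,u)+\varepsilon(x,u),\qquad \hat f(x,u)=\hat f_0(x)+\hat g(x)u, \tag{1}$$
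with known model $\hat f$ and unknown model error $\varepsilon$. The input lies in a closed convex set $\mathcal U$. The initial state $x_0$ is drawn from a distribution $\mu$ on $\mathcal X_0$. The safe set is $\mathcal C:=\{h\ge0\}$, where $h$ is continuously differentiable. We write $z_+:=\max\{z,0\}$.

### A. Robust Conformal CBF Policies and Their Shift Budget

Given a nominal input $u_{\rm nom}(x)\in\mathcal U$, the robust CBF-QP policy is
$$\pi_{r,\gamma}(x):=\operatorname*{arg\,min}_{u\in\mathcal U}\ \|u-u_{\rm nom}(x)\|^2\quad\text{s.t.}\quad\langle\nabla h(x),\hat f(x,u)\rangle+\gamma h(x)\ge r\|\nabla h(x)\|. \tag{2}$$
The nonconformity score of a rollout is
$$s:=\max_{t\in[0,T]}\|\varepsilon(x(t),u(t))\|. \tag{3}$$
If $s\le r$, then $\dot h\ge-\gamma h$ on $[0,T]$, so a rollout that starts in $\mathcal C$ stays there until time $T$.

For two margins and a common initial state, [1] proves $|s'-s|\le\kappa|r'-r|$ with
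$$\kappa=L_U\Big[L_{\varepsilon,u}+(L_{\varepsilon,x}+L_{\varepsilon,u}L_\pi)\,L_u\,\frac{e^{(L_x+L_uL_\pi)T}-1}{L_x+L_uL_\pi}\Big]. \tag{4}$$
Here $L_x,L_u$ and $L_{\varepsilon,x},L_{\varepsilon,u}$ are the Lipschitz constants of $f$ and $\varepsilon$. The constants $L_\pi$ and $L_U$ are those of the policy in $x$ and in $r$.

**Example 1.** Let $h(x)=x$, $\hat f=u$, $\mathcal U=\mathbb R$, $u_{\rm nom}=-1$, $x_0=1$, and $f=-1+g(u+1)$ with $g\notin\{0,1\}$. For $\gamma>r+1$, the filter becomes active at time $1-(r+1)/\gamma$. From then on, $\lambda:=u+1$ solves $\dot\lambda=\gamma(1-g\lambda)$, and $\varepsilon=(g-1)\lambda$. For $T\ge1$ this gives
$$\partial s/\partial r=|g-1|\,e^{-g(\gamma(T-1)+r+1)}.$$
If $T>1$, the sensitivity grows exponentially in $\gamma$ when $g<0$ and decays exponentially when $g>0$. The bound (4) grows exponentially in both cases. If $T=1$, the horizon ends during the activation transient, and the sensitivity does not depend on $\gamma$.

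### B. Regularity and Control Direction

Define
$$\nu(x):=\|\nabla h(x)\|,\qquad a(x):=\langle\nabla h(x),\hat f(x,u_{\rm nom}(x))\rangle,\qquad m_r:=r\nu-a.$$
Let $k(x,\lambda)$ be the point of $\mathcal U$ nearest to $u_{\rm nom}(x)$ among those with $\langle\nabla h(x),\hat g(x)(u-u_{\rm nom}(x))\rangle\ge\lambda$. Then
$$\pi_{r,\gamma}(x)=k(x,\lambda),\qquad\lambda=(m_r(x)-\gamma h(x))_+ . \tag{5}$$
The margin and the gain thus act only through the scalar *correction* $\lambda$. The following functions depend on neither of them:
$$F(x,\lambda):=f(x,k(x,\lambda)),\quad H(x,\lambda):=\langle\nabla h(x),F(x,\lambda)\rangle,\quad E(x,\lambda):=\|\varepsilon(x,k(x,\lambda))\|.$$

**Assumption 1 (Regularity and clearance).** There are constants $h_0>0$, $L\ge1$, and $\bar\lambda\in(0,L]$ such that the following hold with $\Omega:=\{h\ge-h_0\}$, $\mathcal B:=\{|h|\le h_0\}$, and $\mathcal Z:=(\Omega\times\{0\})\cup(\mathcal B\times[0,\bar\lambda])$.

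1. The functions $\nu$ and $a$ are bounded in absolute value by $L$ and are $L$-Lipschitz on $\Omega$.
2. The map $k$ is defined on $\mathcal Z$. On $\mathcal Z$, the functions $F,H,E$ are bounded in norm by $L$ and are $L$-Lipschitz for the distance $\|x-x'\|+|\lambda-\lambda'|$.
3. $h\ge h_0$ on $\mathcal X_0$.

**Assumption 2 (Control direction).** There is $b\in(0,1]$ such that, for all $x\in\mathcal B$ and $0\le\lambda\le\lambda'\le\bar\lambda$,
$$H(x,\lambda')-H(x,\lambda)\ge b(\lambda'-\lambda),\qquad H(x,\bar\lambda)\ge b.$$

In words, near the boundary a larger correction increases the true value of $\dot h$, and the largest correction makes it positive.

*Remark 1 (Control-affine systems).* Let $f=f_0+gu$ with unconstrained inputs, and let $f_0,g,\hat f_0,\hat g,u_{\rm nom},\nabla h$ be locally Lipschitz. Suppose that $\{h\ge-h_1\}$ is compact for some $h_1>0$ and that $\mathcal X_0$ is a compact subset of $\{h>0\}$. Then both assumptions follow from
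$$\langle g^\top\nabla h,\ \hat g^\top\nabla h\rangle>0\quad\text{on }\{h=0\}. \tag{6}$$
Indeed, for small $h_0$ we have $k=u_{\rm nom}+\lambda\hat g^\top\nabla h/\|\hat g^\top\nabla h\|^2$ on $\mathcal B$, so $H$ is affine in $\lambda$ with slope bounded away from zero. It remains to take $\bar\lambda$ and then $L$ large.

Throughout, margins lie in $[0,L]$ and gains are at least
$$\gamma_0:=\max\{6L^2/h_0,\ 6L^3/b^2\}.$$
We use the single constant $L$ to keep the proofs short, and we do not optimize the resulting bounds.

## III. Distribution Shift at High Gain

### A. Bounding the Shift of Trajectories

The correction can rise at a rate of order $\gamma$, as in Example 1. The next lemma, proven in Appendix A, shows that it falls only at a bounded rate.

**Lemma 1 (One-sided regularity).** *Let Assumptions 1 and 2 hold, and let $x_0\in\mathcal X_0$, $r\in[0,L]$, $\gamma\ge\gamma_0$. The closed loop has a unique solution for all $t\ge0$. It satisfies $(x(t),\lambda(t))\in\mathcal Z$ and $h(x(t))\ge-3L^2/\gamma$. The function $\lambda(t)$ is Lipschitz, $\lambda(0)=0$, and*
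$$\dot\lambda(t)\ge-A\quad\text{for almost every }t,\qquad A:=5L^3/b.$$

We now compare the rollouts $(x,\lambda)$ and $(x',\lambda')$ generated from the same initial state by $(r,\gamma)$ and $(r',\gamma')$. Define
$$d:=\Big|\frac r\gamma-\frac{r'}{\gamma'}\Big|+\Big|\frac1\gamma-\frac1{\gamma'}\Big|,\qquad K_t:=\frac{4L^2}{b}\,e^{25L^4t/b}. \tag{7}$$
For a common gain, $d=|r-r'|/\gamma$.

**Theorem 1 (Trajectory shift).** *Let Assumptions 1 and 2 hold. For all $x_0\in\mathcal X_0$, $r,r'\in[0,L]$, $\gamma,\gamma'\ge\gamma_0$, and $t\ge0$,*
$$\|x'(t)-x(t)\|+\int_0^t|\lambda'-\lambda|\le K_t\,d. \tag{8}$$
*If $\gamma=\gamma'$, the scores (3) also satisfy $|s'-s|\le LK_T|r'-r|$.*

The last statement already replaces (4) by a constant that does not depend on the gain. The estimate (8) also identifies a limit that does not depend on the margin.

**Corollary 1.** *Under Assumptions 1 and 2, for each $x_0\in\mathcal X_0$ there is a pair $(x_\infty,\lambda_\infty)$ such that every rollout from $x_0$ with $r\in[0,L]$ and $\gamma\ge\gamma_0$ satisfies*
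$$\|x(t)-x_\infty(t)\|+\int_0^t|\lambda-\lambda_\infty|\le K_t(r+1)/\gamma .$$
*Almost everywhere, $\dot x_\infty=F(x_\infty,\lambda_\infty)$, $\lambda_\infty\ge0$, $h(x_\infty)\ge0$, and $\lambda_\infty h(x_\infty)=0$.*

Both results are proven in Appendix B. Theorems 2 and 3 use only the following consequence of (8), in which $K:=K_{T+2}$:
$$\|x'(t)-x(t)\|\le Kd,\qquad\int_t^{t+1}|\lambda'-\lambda|\le Kd,\qquad t\in[0,T+1]. \tag{9}$$

### B. Bounding the Shift of Scores

At a given instant, the two inputs can differ by an amount that does not vanish with the gain. However, each input value of one rollout is nearly attained by the other at a nearby time. A maximum over time is insensitive to such delays, except at the end of the horizon, as Example 1 shows for $T=1$. We therefore fix $\theta\in(0,1]$, continue each calibration rollout until time $T+\theta$, and use the *tapered score*
$$\bar s:=\max_{t\ge0}\ \omega(t)\,\|\varepsilon(x(t),u(t))\|,\qquad\omega(t):=\min\{1,(T+\theta-t)_+/\theta\}. \tag{10}$$
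It lies between the scores (3) for the horizons $T$ and $T+\theta$. In particular, $\bar s\le r$ implies safety on $[0,T]$.

**Theorem 2 (Score shift).** *In the setting of Theorem 1,*
$$|\bar s'-\bar s|\le C\sqrt d,\qquad C:=L\big(1/\theta+6L^3/b\big)\sqrt K.$$
*If $\varepsilon$ does not depend on $u$, then the untapered scores satisfy $|s'-s|\le LKd$.*

The proof is in Appendix C. For input-independent errors, the constant $\kappa$ of [1] can thus be replaced by $LK/\gamma$, which is below $1/3$ for all large gains.

### C. A Horizon-Free Case

The constant $K_{T+2}$ is exponential in $T$. This dependence disappears if the barrier is concave, the unfiltered true system is contracting, and corrections act along the normal. The proof is in Appendix D.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $h$ be concave. Suppose that, for some $c_0>0$,*
$$\langle F(x',0)-F(x,0),x'-x\rangle\le-c_0\|x'-x\|^2\quad\text{for }x,x'\in\Omega.$$
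*Suppose also that $F(x,\lambda)=F(x,0)+\lambda\phi(x)\nabla h(x)$ on $\mathcal B\times[0,\bar\lambda]$ for an $L$-Lipschitz function $\phi:\mathcal B\to[0,L]$. Then there are $\gamma_1$ and $K$, depending only on $L,b,h_0,c_0$, such that (9) holds for all $t\ge0$ whenever $\gamma=\gamma'\ge\gamma_1$. For such gains, Theorems 2 and 3 hold with this $K$.*

## IV. Theoretical Guarantees and Convergence

Fix a gain $\gamma\ge\gamma_0$. We treat two cases together, writing $S_r$ for the score under $\pi_{r,\gamma}$ with $x_0\sim\mu$.

- **Case G** (general model error): $S_r$ is the tapered score and $\rho(\Delta):=C\sqrt{\Delta/\gamma}$.
- **Case S** (model error depending on the state only): $S_r$ is the score (3) and $\rho(\Delta):=LK\Delta/\gamma$.

Let $Q_r(p):=\inf\{z:\mathbb P(S_r\le z)\ge p\}$ for $p\in(0,1)$. Theorem 2 holds for every initial state, so
$$|Q_{r'}(p)-Q_r(p)|\le\rho(|r'-r|). \tag{11}$$
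Given $\alpha\in(0,1)$, we call a margin *valid* if $\mathbb P(S_r\le r)\ge1-\alpha$, or equivalently if $Q_r(1-\alpha)\le r$. The map $r\mapsto Q_r(p)$ is continuous from $[0,L]$ to itself. Hence
$$r_\star(p):=\min\{r\in[0,L]:Q_r(p)\le r\} \tag{12}$$
exists and is its smallest fixed point. The smallest valid margin is $r_\star(1-\alpha)$.

### A. Conformal Safety Certificates

Fix $\delta\in(0,1)$, a number of episodes $J$, and a sample size $n$ with $\Delta_n:=\sqrt{\ln(2J/\delta)/(2n)}<\alpha/2$. Start from any $r_0\in[0,L]$, valid or not. In episode $j$, collect $n$ rollouts under $\pi_{r_j,\gamma}$ from fresh independent initial states. Let $q_j$ be the $\lceil(1-\alpha+\Delta_n)n\rceil$-th smallest score, and set
$$\begin{aligned}r_1&:=\min\{L,\ q_0+\rho(L)\},\\ r_{j+1}&:=\min\big(\{r_j\}\cup\{r\in[0,r_j]:r\ge q_j+\rho(r_j-r)\}\big),\qquad j\ge1.\end{aligned} \tag{13}$$

**Theorem 3 (Validity and convergence).** *Let Assumptions 1 and 2 hold and let $\gamma\ge\gamma_0$. With probability at least $1-\delta$ over the calibration data, the following hold for all $j=1,\dots,J$.*

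1. *The margin $r_j$ is valid. In particular, a fresh rollout under $\pi_{r_j,\gamma}$ stays in $\mathcal C$ on $[0,T]$ with probability at least $1-\alpha$.*
2. *We have $r_\star(1-\alpha)\le r_j\le r_\star(1-\alpha+2\Delta_n)+B_j$, where*
$$B_j:=L\Big(\frac{4C^2}{L\gamma}\Big)^{1-2^{-j}}\ \text{in Case G},\qquad B_j:=L\Big(\frac{2LK}{\gamma}\Big)^{j}\ \text{in Case S}. \tag{14}$$

The proof is in Appendix E. It needs neither a contraction condition nor a score density. Sampling error enters only through the coverage level $1-\alpha+2\Delta_n$, and $B_j$ is the cost of distribution shift. In Case G this cost has order $\gamma^{-1/2},\gamma^{-3/4},\gamma^{-7/8},\dots$, and it is $O(1/\gamma)$ once $j\ge\log_2\log_2\gamma$.

*Remark 2 (Sampling error).* In Case G, write $r_\star:=r_\star(1-\alpha)$ and $\eta_n:=Q_{r_\star}(1-\alpha+2\Delta_n)-r_\star$. This is a quantile gap for a single fixed policy. From (11) and $\rho(\Delta)\le\Delta/2+C^2/(2\gamma)$, we get $r_\star(1-\alpha+2\Delta_n)\le r_\star+2\eta_n+C^2/\gamma$.

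### B. Optimality of the Rates

The rule (13) keeps one number from each episode. One might hope to do better by learning the dynamics from the rollouts. In the worst case, this cannot improve the exponents.

A *procedure* deploys $\pi_{r_i,\gamma}$ in episode $i$, with a constant margin $r_i\in[0,L]$. It observes any finite number of complete rollouts, including states, inputs, and model errors. It chooses $r_{i+1}$ from all observations so far, possibly at random. It is *$\delta$-valid* on a family of systems up to episode $j$ if, for every member and every $i\in\{1,\dots,j\}$, the margin $r_i$ is valid for the score (3) with probability at least $1-\delta$. Both the episodic validity requirement of [1] and the guarantee of Theorem 3 imply this property.

**Theorem 4 (Lower bounds).** *For each of the Cases G and S, there is a family of systems in $\mathbb R^3$ with common $\hat f,h,u_{\rm nom},\mu$ and $T=9$. Its members satisfy Assumptions 1 and 2 with $L=6$ and $b=h_0=1$, and one member has the following property.*

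*Let $\gamma\ge\gamma_0$ and $j\ge1$. Consider any procedure that starts from $r_0\ge2$ and is $\delta$-valid on the family up to episode $j$. On that member, with probability at least $1-j\delta$, we have for all $p\in(0,1)$*
$$r_j-r_\star(p)\ge\begin{cases}\tfrac12(64\gamma)^{-(1-2^{-j})}&\text{in Case G, provided that }64^{2^j}\le64\gamma,\\[2pt](4\gamma)^{-j}&\text{in Case S, provided that }(4\gamma)^j\le e^\gamma.\end{cases}$$

The proof is in Appendix F. The families do not depend on $\gamma$ or $j$, and for fixed $j$ the provisos hold for all large gains. The condition $r_0\ge2$ excludes a lucky initial guess. The same families show that the powers $\gamma^{-1/2}$ and $\gamma^{-1}$ in Theorem 2 cannot be improved under our assumptions.

## V. Case Studies

The following three cases are analytical.

### A. Rotated Actuation

Consider a planar single integrator whose input is rotated by an unknown angle $\vartheta$, so that $\hat f=u$ and $f=f_0(x)+R_\vartheta u$. This is a constant-angle version of the model error in the maze of [1]. Assume the regularity of Remark 1 and $\nabla h\ne0$ on $\{h=0\}$.

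The left side of (6) equals $\cos\vartheta\,\|\nabla h\|^2$, so Theorem 3 applies for every $|\vartheta|<90^\circ$. In contrast, if the filter is active somewhere, then (4) gives $\kappa\ge L_UL_{\varepsilon,u}\ge2\sin(|\vartheta|/2)$ for every horizon and gain. The condition $\kappa<1/3$ therefore fails for $|\vartheta|\ge20^\circ$, and $\kappa<1$ fails for $|\vartheta|\ge60^\circ$.

### B. Initial States on the Boundary

Take Example 1 with $g=2$ and $x_0=0$. The correction starts at $r+1$ and decreases toward $1/2$. Hence $s=\bar s=r+1$ for every gain. Without initial clearance, the shift does not vanish here, and no margin is valid.

### C. Two Constraints Meeting at a Corner

Let $\hat f=u\in\mathbb R^3$, $u_{\rm nom}=(-1,-2,0)$, $x_0=(1,2,0)$, and $\varepsilon=(0,0,u_1-u_2/2)$. Impose the constraint in (2) for both $h_1=x_1$ and $h_2=x_2$. Each constraint has the correct control direction.

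For $\gamma>r+1$, the constraints become active at $t_1=1-(r+1)/\gamma$ and $t_2=t_1+r/(2\gamma)$. The corrections are $\lambda_i(t)=i\,(1-e^{-\gamma(t-t_i)})_+$ for $i=1,2$. The model error has norm $\lambda_1-\lambda_2/2$, which peaks at $t_2$. For $T\ge1$ we obtain $s=\bar s=1-e^{-r/2}$, whatever the gain. Theorem 2 therefore does not extend to corners in general.

## VI. Conclusion

For one smooth constraint with correct control direction and initial clearance, raising the barrier gain drives the policy-induced shift of the tapered score to zero. We determined the rate at which it vanishes. We also determined the optimal order of the excess margin after any fixed number of valid episodes with constant margins.

These results concern rates in $\gamma$. The explicit constants are too large to certify the numerical settings of [1], and outside Proposition 1 they are exponential in the horizon. We assume continuous-time feedback, whereas sampling and measurement noise limit the gain in practice. Control Lyapunov functions and higher-order barriers are not covered.

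## Appendix A. Regularity of the Correction

*Proof of Lemma 1.* On $\Omega$, the function $m_r$ is bounded by $2L^2$ and is $2L^2$-Lipschitz. Put $z:=m_r-\gamma h$, so that $\lambda=z_+$. Since $\gamma h_0\ge6L^2$, we have $z<0$ wherever $h\ge h_0$.

Consequently, $(x,z_+(x))\in\mathcal Z$ on the open set $O:=\{h>-h_0,\ z<\bar\lambda\}$. Moreover, $x_0\in O$ and $z(x_0)<0$. The closed-loop vector field is locally Lipschitz on $O$, so there is a unique maximal solution in $O$. Along it, $\|\dot x\|\le L$, the function $\dot h=H(x,\lambda)$ is continuous and bounded, and $z$ is Lipschitz with
$$|\dot z+\gamma\dot h|\le2L^3\quad\text{a.e.} \tag{15}$$

We claim that
$$\gamma\dot h(t)\le3L^3/b\quad\text{whenever }z(t)>0. \tag{16}$$
Let $t_1$ be the left endpoint of a connected component of $\{t:z(t)>0\}$. Then $z(t_1)=0$, and $0<z(t)\le\int_{t_1}^t(2L^3-\gamma\dot h)$ on that component. By continuity, $\gamma\dot h(t_1)\le2L^3$.

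Suppose that (16) fails at a time $t$ in the component. Let $t'\in(t_1,t)$ be the last earlier time at which equality holds in (16). On $[t',t]$, (15) gives $\dot\lambda\le-L^3/b$. The state lies in $\mathcal B$ on this interval, so Assumptions 1 and 2 yield
$$\dot h(t)-\dot h(t')\le L\|x(t)-x(t')\|-b\big(\lambda(t')-\lambda(t)\big)\le(L^2-L^3)(t-t')\le0.$$
This contradicts $\dot h(t)>\dot h(t')$ and proves (16).

By (15) and (16), $\dot\lambda\ge-5L^3/b$ almost everywhere on $\{\lambda>0\}$. On $\{\lambda=0\}$, we have $\dot\lambda=0$ almost everywhere.

It remains to show that the solution is global. When $z>0$, (16) and $\gamma\ge6L^3/b^2$ give $H(x,\lambda)\le b/2$. Hence
$$b/2\le H(x,\bar\lambda)-H(x,\lambda)\le L(\bar\lambda-\lambda).$$
Thus $z\le\max\{0,\bar\lambda-b/(2L)\}<\bar\lambda$ at all times. It follows that $\gamma h=m_r-z\ge-3L^2$, and so $h\ge-h_0/2$. The solution has bounded speed and stays in a closed set contained in $O$. It therefore exists for all $t\ge0$. ∎

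## Appendix B. Closed-Loop Sensitivity Analysis

Write $X:=\|x'-x\|$, $\ell:=|\lambda'-\lambda|$, $z:=m_r(x)-\gamma h(x)$, and $z':=m_{r'}(x')-\gamma'h(x')$. All functions of time below are locally Lipschitz, and differential inequalities hold almost everywhere.

*Proof of Theorem 1.*

*Step 1: A change of parameters is a small displacement of the barrier.* Define
$$\xi:=\frac{m_r(x)-\lambda}{\gamma}-\frac{m_{r'}(x)-\lambda}{\gamma'}=\Big(\frac r\gamma-\frac{r'}{\gamma'}\Big)\nu(x)-\Big(\frac1\gamma-\frac1{\gamma'}\Big)\big(a(x)+\lambda\big).$$
Then
$$\tilde z:=m_{r'}(x)-\gamma'(h(x)-\xi)=\lambda+\frac{\gamma'}{\gamma}(z-\lambda),$$
so $\tilde z_+=\lambda$. By Lemma 1,
$$\int_0^t|\dot\lambda|=\lambda(t)+2\int_0^t(-\dot\lambda)_+\le L+2At.$$
The functions $\nu(x(t))$ and $a(x(t))$ are $L^2$-Lipschitz, and $|\xi(0)|\le Ld$. Therefore
$$|\xi(0)|+\int_0^t|\dot\xi|\le\big(2L+11L^3t/b\big)d\le2Le^{6L^4t/b}d. \tag{17}$$

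*Step 2: A difference in corrections reduces the difference in barrier values.* Let $w:=h(x')-h(x)+\xi$. Then
$$|z'-\tilde z+\gamma'w|\le2L^2X,\qquad\dot w=H(x',\lambda')-H(x,\lambda)+\dot\xi. \tag{18}$$
We claim that
$$\frac{\mathrm d}{\mathrm dt}|w|\le-b\ell+9L^3X+|\dot\xi|. \tag{19}$$

First suppose that $\gamma'|w|\le2L^2X$. Then $\ell\le|z'-\tilde z|\le4L^2X$, and
$$|\dot w|\le LX+L\ell+|\dot\xi|\le-b\ell+LX+4L^2(L+b)X+|\dot\xi|.$$
This gives (19), since $b\le1\le L$.

Next suppose that $\gamma'w<-2L^2X$. Then $z'>\tilde z$, and so $\lambda'\ge\lambda$. If $\lambda'>\lambda$, then $x'\in\mathcal B$. Comparing through the point $(x',\lambda)\in\mathcal Z$ gives
$$H(x',\lambda')-H(x,\lambda)\ge b\ell-LX.$$
The same inequality holds if $\lambda'=\lambda$. Since $\frac{\mathrm d}{\mathrm dt}|w|=-\dot w$, (19) follows. The case $\gamma'w>2L^2X$ is symmetric, with the comparison made through $(x,\lambda')$.

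*Step 3: Grönwall's inequality.* Let
$$W(t):=X(t)+\int_0^t\ell+\frac{2L}b|w(t)|.$$
We have $\dot X\le LX+L\ell$. By (19), the total coefficient of $\ell$ in the resulting bound on $\dot W$ is $L+1-2L\le0$. Hence
$$\dot W\le\frac{19L^4}{b}W+\frac{2L}{b}|\dot\xi|,\qquad W(0)=\frac{2L}b|\xi(0)|.$$
Grönwall's inequality and (17) give $W(t)\le K_td$, which proves (8).

If $\gamma=\gamma'$, then (18) and $\gamma\ge6L^3$ give
$$X+\ell\le(1+2L^2)X+\gamma|w|\le\gamma W\le K_t|r'-r|.$$
The bound on $|s'-s|$ follows because $E$ is $L$-Lipschitz. ∎

*Proof of Corollary 1.* As $\gamma,\gamma'\to\infty$, we have $d\to0$ uniformly in $r,r'$. By (8), the states converge locally uniformly and the corrections converge locally in $L^1$, to a limit that does not depend on the margin. Letting $\gamma'\to\infty$ in (8) gives the rate.

The set $\mathcal Z$ is closed and $F$ is Lipschitz on it, so the integral form of the dynamics passes to the limit. Lemma 1 gives $h\ge-3L^2/\gamma$, and $\lambda>0$ implies $h\le2L^2/\gamma$. Thus $\lambda|h|\le3L^3/\gamma$, and the remaining conditions follow in the limit. ∎

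## Appendix C. Nonconformity Score Sensitivity Analysis

*Proof of Theorem 2.* If $\varepsilon$ does not depend on $u$, then $E(x,\lambda)=E(x,0)$, and the second claim follows from (9).

For the first claim, let $\tau:=\sqrt{Kd}$. If $\tau=0$, the rollouts coincide. If $\tau\ge1$, the claim holds because both scores lie in $[0,L]$. So assume $0<\tau<1$. Extend $\lambda$ and $\lambda'$ by zero to negative times. They remain Lipschitz, with derivatives at least $-A$.

Fix $t\in[0,T+\theta]$. The mean of $\lambda'$ over $[t,t+\tau]$ is at least $\lambda'(t)-A\tau/2$. Its mean over $[t-\tau,t]$ is at most $\lambda'(t)+A\tau/2$. By (9), the corresponding means of $\lambda$ differ from those of $\lambda'$ by at most $Kd/\tau=\tau$.

Hence, on $[t-\tau,t+\tau]$, the function $\lambda$ takes a value that is at least $\lambda'(t)-(1+A/2)\tau$ and a value that is at most $\lambda'(t)+(1+A/2)\tau$. By the intermediate value theorem, there is $t'$ with
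$$|t'-t|\le\tau,\qquad|\lambda(t')-\lambda'(t)|\le(1+A/2)\tau.$$
If $t'<0$, we replace it by $0$, which preserves both inequalities. Also,
$$\|x(t')-x'(t)\|\le L\tau+Kd\le(L+1)\tau.$$
The weight $\omega$ takes values in $[0,1]$ and is $1/\theta$-Lipschitz. Therefore
$$\omega(t)E(x'(t),\lambda'(t))\le\omega(t')E(x(t'),\lambda(t'))+\frac{L\tau}\theta+L\Big(L+2+\frac A2\Big)\tau\le\bar s+C\sqrt d,$$
where we used $L+2+A/2\le6L^3/b$. Maximizing over $t$ and exchanging the two rollouts completes the proof. ∎

## Appendix D. Horizon-Free Sensitivity

*Proof of Proposition 1.* We use the notation of Appendix B with $\gamma=\gamma'$. Put $\sigma:=\lambda\phi(x)$, read as zero when $\lambda=0$, and define $\sigma'$ likewise. Then
$$|\sigma'-\sigma|\le L\ell+L^2X,\qquad(\sigma'-\sigma)(z'-z)\ge-L^2X\ell.$$
Indeed, if one correction is zero, then $|\sigma'-\sigma|\le L\ell$ and the product is nonnegative. Otherwise $z'-z=\lambda'-\lambda$, and both bounds follow from $\sigma'-\sigma=\phi(x')(\lambda'-\lambda)+\lambda(\phi(x')-\phi(x))$.

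Concavity gives
$$\langle\nabla h(x'),x'-x\rangle\le h(x')-h(x)\le\langle\nabla h(x),x'-x\rangle.$$
The definitions of $z$ and $z'$ give $|h(x')-h(x)+(z'-z)/\gamma|\le2L^2X/\gamma+Ld$. Combining these facts,
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}X^2\le-c_0X^2+(\sigma'-\sigma)\big(h(x')-h(x)\big)\le-c_0X^2+3L^4(X+\ell)(X/\gamma+d). \tag{20}$$

Fix $t_1>0$ and let $\bar X:=\max_{[0,t_1]}X$. Since $\Omega$ is convex and $\|\nabla h\|\le L$ on it, we have $|w|\le L(\bar X+d)$ on $[0,t_1]$. Also, $|\dot\xi|\le L^2d$. Integrating (19) over an interval $I\subseteq[0,t_1]$ of length at most one gives
$$\int_I\ell\le10L^3(\bar X+d)/b. \tag{21}$$
Apply variation of constants to (20), split the integral into intervals of unit length, and use (21). This yields
$$\bar X^2\le C_1(\bar X+d)(\bar X/\gamma+d),\qquad C_1:=\frac{66L^7}{b(1-e^{-2c_0})}.$$
Let $\gamma\ge\gamma_1:=\max\{\gamma_0,4C_1\}$. If $\bar X>4C_1d$, the right side is less than $C_1\cdot2\bar X\cdot\bar X/(2C_1)=\bar X^2$, a contradiction. Hence $\bar X\le4C_1d$ for every $t_1$. Together with (21), this gives (9) for all $t\ge0$ with $K:=50L^3C_1/b$. ∎

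## Appendix E. Validity and Convergence Analysis

*Proof of Theorem 3.* Put $p^+:=1-\alpha+2\Delta_n$ and $r^+:=r_\star(p^+)$.

*Quantile errors.* We bracket the empirical quantiles as in [1]. By [16], an empirical distribution function based on $n$ independent samples is uniformly within $\Delta_n$ of the true one, except with probability at most $2e^{-2n\Delta_n^2}=\delta/J$. Apply this conditionally on the past in episodes $0,\dots,J-1$. All $J$ approximations then hold with probability at least $1-\delta$, and we work on this event.

In episode $j$, the empirical distribution function is at least $1-\alpha+\Delta_n$ at $q_j$, and it is below that level to the left of $q_j$. Hence
$$Q_{r_j}(1-\alpha)\le q_j\le Q_{r_j}(p^+). \tag{22}$$

*Validity.* By (11) and (22), every $r\in[0,L]$ with $r\ge q_j+\rho(|r-r_j|)$ is valid. The margin $L$ is valid as well, so $r_1$ is valid. Each later margin either satisfies this inequality or equals its predecessor. The first claim follows by induction.

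*Convergence.* Validity gives $r_j\ge r_\star(1-\alpha)$. In both cases, (14) satisfies $B_0=L$ and $B_{j+1}=2\rho(B_j)$. By (11) and (22),
$$q_j\le r^++\rho(|r_j-r^+|).$$
In particular, $r_1\le r^++2\rho(L)=r^++B_1$.

Now assume that $r_j\le r^++B_j$ for some $j\ge1$, and let $r:=r^++B_{j+1}$. If $r\ge r_j$, then $r_{j+1}\le r_j\le r$. Otherwise $r^+\le r<r_j$, and
$$q_j+\rho(r_j-r)\le r^++2\rho(B_j)=r.$$
Then $r$ is admissible in (13), and again $r_{j+1}\le r$. ∎

## Appendix F. Lower Bounds

In the construction, the filter first brings every rollout to height almost exactly $r/\gamma$. The nominal controller then lifts the state and returns it tangentially to the same height. A drift that acts only below all heights visited so far cannot be detected. If it lowers the state by $\eta^2$, the second contact requires a correction of order $\eta$.

*Proof of Theorem 4.*

*The families.* Let $\psi$ be the continuous piecewise affine function with nodes $(3,-1)$, $(5,1)$, $(7,-1)$, $(8,0)$ that is constant on each side of $[3,8]$. Let $Y(t):=\int_4^t\psi$. Then:

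- $\psi_+$ is supported on $[4,6]$ and has integral one;
- $Y\ge0$ on $[4,\infty)$, and $Y\ge1/2$ on $[6,7]$;
- $Y(t)=(8-t)^2/2$ on $[7,8]$, and $Y=0$ on $[8,\infty)$.

Take $\hat f=u\in\mathbb R^3$, $h=x_2$, $u_{\rm nom}=(1,\psi(x_1),0)$, and $\mu$ uniform on $[-1,0]\times[1,2]\times[0,1]$. For $c\in[0,1]$, define
$$\zeta:=x_2-Y(x_1),\qquad\beta_c(\zeta):=\min\{1,(c-\zeta)_+\},\qquad\chi(x_1):=\min\{1,(x_1-4)_+\}.$$
System $c$ has the model error
$$\varepsilon=\begin{cases}\big(0,\ -\psi_+(x_1)\beta_c(\zeta),\ 1+\chi(x_1)(u_2-\psi(x_1))\big)&\text{in Case G},\\ \big(0,\ 0,\ 1+\chi(x_1)\beta_c(\zeta)\big)&\text{in Case S}.\end{cases}$$
Here $k(x,\lambda)=u_{\rm nom}+(0,\lambda,0)$, $\lambda=(r-\psi-\gamma x_2)_+$, and $H=\psi+\varepsilon_2+\lambda\ge\lambda-1$. The functions $\psi,\chi,\beta_c$ are bounded by one and $1$-Lipschitz, and $\zeta$ is $\sqrt2$-Lipschitz. Hence Assumptions 1 and 2 hold with $L=6$, $b=h_0=1$, and $\bar\lambda=2$.

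The distinguished member is system $0$. Since $\dot x_1=1$, we shift time so that $t=x_1$. Each rollout then starts in $[-1,0]$, and its horizon contains $[0,8]$.

*Step 1: The first contact.* For $t\le4$, we have $\varepsilon=(0,0,1)$, and $y:=x_2-r/\gamma$ solves $\dot y=\max\{\psi,-\gamma y\}$. It starts in $(0,2]$, stays positive, and is nonincreasing. It is at most $1/\gamma$ at $t=2$, and it decays at rate $\gamma$ on $[2,3]$. Therefore
$$\zeta(4)=r/\gamma+y(4),\qquad0<y(4)\le e^{-\gamma}/\gamma. \tag{23}$$
For $t\ge4$, we have $\dot\zeta=\lambda+\varepsilon_2$. On $[4,6]$, both $\psi$ and $\dot x_2$ are nonnegative. Thus $x_2>r/\gamma$ and $\lambda=0$ on that interval.

*Step 2: System $0$.* In system $0$, $\zeta$ is nondecreasing for $t\ge4$, so $\zeta>r/\gamma$. If $r\ge\gamma c$, then $\beta_c(\zeta)=0$ along this rollout for $t\ge4$. By uniqueness of solutions, *systems $0$ and $c$ produce identical observations at every margin $r\ge\gamma c$.*

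Moreover, for $t\ge4$,
$$\lambda\le(-\psi-\gamma Y)_+\le\max_{\tau\ge0}\big(\tau-\gamma\tau^2/2\big)=1/(2\gamma).$$
In Case G, all scores of system $0$ are therefore at most $1+1/(2\gamma)$, and so is $r_\star(p)$. In Case S, all scores equal one, and $r_\star(p)=1$.

*Step 3: Smaller margins in system $c$.* Let $D\in(0,1]$, $c:=(1+D)/\gamma$, and $r\le1+D/2$. We claim that every rollout of system $c$ satisfies
$$s\ge\begin{cases}1+\sqrt{D/(64\gamma)}&\text{in Case G, if }D\ge8/\gamma,\\ 1+D/(4\gamma)&\text{in Case S, if }D\ge4e^{-\gamma}.\end{cases} \tag{24}$$

In Case S, $\zeta(5)=\zeta(4)$, and (23) gives $c-\zeta(4)\ge D/(4\gamma)$. Evaluating the model error at $t=5$ proves (24).

In Case G, (23) gives $y(4)\le\gamma^{-2}\le D/(8\gamma)$, so $c-\zeta(4)\in(0,1]$. On $[4,6]$, the function $\zeta$ is nonincreasing, and so $\dot\zeta\le-\psi\,(c-\zeta(4))$. Hence $\zeta(6)\le2\zeta(4)-c$. The function $N:=r/\gamma-\zeta$ thus satisfies
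$$N(6)\ge c-r/\gamma-2y(4)\ge D/(4\gamma)=:\eta^2,\qquad\text{with }1/\gamma\le\eta\le1/3.$$
On $[6,8]$ it solves the scalar equation
$$\dot N=-\lambda,\qquad\lambda=\big(\gamma(N-Y)-\psi\big)_+.$$
Let $N_0$ solve the same equation from $N_0(6)=\eta^2$, and let $\lambda_0$ be its correction. Solutions do not cross, so $N\ge N_0$ and $\lambda\ge\lambda_0$.

We next check that $\lambda_0=0$ until $t=8-3\eta$. On $[6,7]$,
$$\gamma(\eta^2-Y)-\psi\le\gamma(1/9-1/2)+1<0.$$
For $\tau:=8-t\in[3\eta,1]$, the inequality $\gamma\eta\ge1$ gives
$$\gamma(\eta^2-Y)-\psi=\gamma(\eta^2-\tau^2/2)+\tau\le\gamma(\eta^2+\eta\tau-\tau^2/2)<0.$$
Let $M:=\max_{[6,8]}\lambda_0$. Since $\lambda_0(8)=\gamma N_0(8)_+$, we obtain
$$\eta^2-3\eta M\le N_0(8)\le M/\gamma\le\eta M.$$
Hence $M\ge\eta/4$. As $\varepsilon_3=1+\lambda$ on $[6,8]$, this proves (24).

*Step 4: Induction over episodes.* Define $D_i:=(64\gamma)^{-(1-2^{-i})}$ in Case G and $D_i:=(4\gamma)^{-i}$ in Case S. Then $D_0=1$, and the right side of (24) at $D=D_{i-1}$ equals $1+D_i$.

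Let $1\le i\le j$. In Case G, the proviso of the theorem says that $D_j\ge1/\gamma$, so
$$D_{i-1}=64\gamma D_i^2\ge64D_i\ge64/\gamma.$$
In Case S, the proviso gives $D_{i-1}=4\gamma D_i\ge4e^{-\gamma}$. In both cases, (24) applies with $D=D_{i-1}$, and $D_i\le D_{i-1}/2$. Thus every margin below $1+D_i$ is invalid for system $c_i:=(1+D_{i-1})/\gamma$.

Let $\mathcal A_i$ be the event that the procedure, run on system $0$, chooses $r_l\ge1+D_l$ for all $l\le i$. The event $\mathcal A_0$ is certain because $r_0\ge2$. Run the procedure on systems $0$ and $c_i$ with the same initial states and the same internal randomness. On $\mathcal A_{i-1}$, the margins $r_0,\dots,r_{i-1}$ are all at least $\gamma c_i$. By Step 2, the two runs then make the same observations and choose the same $r_i$.

On $\mathcal A_{i-1}\setminus\mathcal A_i$, this margin is invalid for system $c_i$. Since the procedure is $\delta$-valid, $\mathbb P(\mathcal A_{i-1}\setminus\mathcal A_i)\le\delta$. Summing over $i$ gives $\mathbb P(\mathcal A_j)\ge1-j\delta$.

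On $\mathcal A_j$, Step 2 yields $r_j-r_\star(p)\ge D_j-1/(2\gamma)\ge D_j/2$ in Case G, and $r_j-r_\star(p)\ge D_j$ in Case S. ∎

*Sharpness of Theorem 2.* Take $D=1$ and compare the margins $1$ and $2$ in system $c=2/\gamma$. By Steps 2 and 3, for every initial state the scores differ by at least $\frac18\gamma^{-1/2}-\frac12\gamma^{-1}$ in Case G and by at least $\frac14\gamma^{-1}$ in Case S.
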